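# An Exact Non-Resonance Condition and its Role in the Robust Global Stabilization of Stable Analytic Plants Driving Oscillators and Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a nonlinear plant that drives a known, Lyapunov stable linear system, such as an internal model. The plant is analytic near its equilibrium, locally exponentially stable, and globally stable under small inputs. We give a necessary and sufficient condition for one continuous time-invariant controller to stabilize this cascade globally under all small, smooth, equilibrium-preserving perturbations of the plant on a compact set. At zero frequency, the condition is the classical rank condition. At all other frequencies the classical condition is not necessary: the linearization may have transmission zeros, provided that Volterra kernels of some order supply the missing directions. The controller is a nonlinear tuning regulator. It is smooth, has arbitrarily small amplitude, measures only the driven state, and is designed from finitely many samples of the kernels. For purely oscillatory driven systems, we also characterize one-sided invertibility of the nonlinear steady-state cascade operators and find the optimal dependence of transient time on control amplitude.

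**Index Terms**—Non-resonance, forwarding, tuning regulator, structural stability, Volterra series, harmonic regulation

## I. Introduction

Attaching an internal model to a stable plant produces the cascade

$$
\Sigma:\ \begin{cases}\dot x=a(x,u)\\ y=c(x,u)\end{cases}\qquad \Sigma':\ \dot\eta=F\eta+Gy, \tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, $\eta\in\mathbb R^\nu$, and $\Sigma'$ typically consists of integrators and oscillators. Let $(A,B,C,D)$ be the linearization of $\Sigma$ at the origin, with transfer matrix $\hat\Sigma(s)$. Stabilizers for (1) are usually designed under the *linear non-resonance condition*

$$
\varphi^{\sf T}G\hat\Sigma(\lambda)\neq0\quad\text{whenever}\quad \varphi^{\sf T}F=\lambda\varphi^{\sf T},\ \ \varphi\ne0,\ \ \lambda\in\mathrm i\mathbb R. \tag{2}
$$

For linear plants, (2) is necessary and sufficient. It underlies robust regulation [3] and the tuning regulator [2], [4], whose design uses only samples of $\hat\Sigma$. For nonlinear plants, the same condition enables forwarding [5]–[7], harmonic regulation [8], and low-gain integral control [9], [10].

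Simpson-Porco, Astolfi and Scarciotti [1] organized the linear theory around a primal and a dual *steady-state cascade (SSC) operator*. They related non-resonance to one-sided invertibility of these operators, expressed both through moments, and derived low-gain designs from them. They left open the nonlinear counterparts: an appropriate non-resonance condition, a frequency-response description of the operators, and low-gain stabilization with the primal operator when $F\ne0$. We address these questions for (1).

One might expect (2) to remain necessary once robustness is required. If a scalar plant has $\hat\Sigma(\mathrm i\omega)=0$, then arbitrarily close plants have every possible phase at $\omega$, and no linear controller damps the oscillator for all of them. We show that this expectation is correct at $\omega=0$ and wrong at every other frequency.

*Contributions:* We assume a stable analytic plant and a Lyapunov stable $F$, as specified in (A1)–(A3) below. There are three contributions.

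First, Section II replaces the range of $\hat\Sigma(\lambda)$ by the span of all Volterra kernel values whose input frequencies sum to $\lambda$. For purely oscillatory $F$, Theorem 1 shows that this span governs injectivity of the dual SSC operator and local surjectivity of the primal operator onto the resonant harmonic.

Second, our main result, Theorem 2, characterizes the cascades that admit structurally stable stabilization by continuous time-invariant feedback. If this is possible locally with dynamic state feedback, then it is possible globally with a smooth, arbitrarily small feedback from $\eta$ alone.

Third, Theorem 3 gives the controller explicitly. As in [2], a Hurwitz condition on a matrix of moments is all that must be known about a stable plant. For purely oscillatory $F$, Theorem 4 shows that the optimal transient time at amplitude $\delta$ is of order $\delta^{-\kappa}$, where $\kappa$ is the kernel order needed for non-resonance.

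*Notation:* Smooth means $C^\infty$. We write $|\cdot|$ for the Euclidean norm, $\partial$ for the real Jacobian, and $\mathrm D^+$ for the upper right derivative along solutions. Positive constants $\alpha,\beta$ may change from line to line. GAS means globally asymptotically stable.

## II. The Nonlinear Steady-State Cascade Operators

### A. Definitions and Interpretation

We use the following assumptions.

- **(A1)** The maps $a,c$ are smooth and vanish at the origin, and $A$ is Hurwitz. There is a proper, positive definite $C^1$ function $U$ such that, for each $r>0$, some $\bar u>0$ satisfies $\partial U(x)a(x,u)<0$ whenever $|x|\ge r$ and $|u|\le\bar u$.
- **(A2)** The maps $a,c$ are analytic near the origin.
- **(A3)** The eigenvalues of $F$ lie in the closed left half-plane, and those on the imaginary axis are semisimple.

By (A1), sufficiently small inputs keep every solution bounded and eventually confine it to any prescribed neighborhood of the origin. Input-to-state stable plants with $A$ Hurwitz satisfy (A1) [20]. If the unforced plant is only GAS, with $A$ Hurwitz, one can enforce (A1) by multiplying the input by a smooth, compactly supported function of $x$ equal to one near the origin. This requires measuring $x$.

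**The primal operator.** Drive $\Sigma$ by

$$\dot z=Sz,\qquad S=\operatorname{diag}(s_1,\dots,s_k),\qquad u=h(z)=\sum\nolimits_l v_lz_l,$$

where $s_l\in\mathrm i\mathbb R$ and $v_l\in\mathbb C^m$. As in nonlinear moment matching [19], define

$$
\partial\pi(z)Sz=a(\pi(z),h(z)),\quad\pi(0)=0,\qquad \mathfrak c_{\rm p}(h):=c(\pi,h). \tag{3}
$$

Since $A$ has no imaginary eigenvalues, (3) has a unique formal power series solution. We call

$$
\mathcal H_k(s)[v_1,\dots,v_k]:=\text{the coefficient of }z_1\cdots z_k\text{ in }\mathfrak c_{\rm p}(h) \tag{4}
$$

a *moment of degree $k$*. Up to normalization, $\mathcal H_k$ is the $k$th Volterra frequency response [15], and $\mathcal H_1=\hat\Sigma$.

The recursion for (4) involves only sums, products, and the resolvents $(s_EI-A)^{-1}$, where $s_E=\sum_{l\in E}s_l$ and $\emptyset\ne E\subseteq\{1,\dots,k\}$. Hence $\mathcal H_k$ is multilinear in the $v_l$, rational in $s$, and bounded on $(\mathrm i\mathbb R)^k$. For $\lambda\in\mathrm i\mathbb R$, set $\mathcal V_0(\lambda)=\{0\}$ and

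$$
\mathcal V_k(\lambda):=\operatorname{span}\{\mathcal H_l(s)[v_1,\dots,v_l]: l\le k,\ s_1+\dots+s_l=\lambda\},\qquad
\mathcal V(\lambda):=\bigcup\nolimits_k\mathcal V_k(\lambda).
$$

These are increasing subspaces of $\mathbb C^p$, and $\mathcal V_1(\lambda)$ is the range of $\hat\Sigma(\lambda)$.

**The dual operator.** Let $F$ be diagonalizable with imaginary spectrum, and let $\bar x(t,x)$ be the unforced flow of $\Sigma$. Near the origin, define

$$
\begin{aligned}
\mu(x)&:=-\int_0^\infty e^{-Ft}Gc(\bar x(t,x),0)\,\mathrm dt,\\
\mathfrak c_{\rm d}(G)(x,u)&:=Gc(x,u)+F\mu(x)-\partial\mu(x)a(x,u).
\end{aligned} \tag{5}
$$

Under (A1)–(A2), the integral converges uniformly on a complex neighborhood of the origin, so $\mu$ is analytic. Differentiating along the unforced flow gives $\mathfrak c_{\rm d}(G)(x,0)=0$. The forwarding coordinate $\zeta=\eta-\mu(x)$ obeys

$$\dot\zeta=F\zeta+\mathfrak c_{\rm d}(G)(x,u).\tag{6}$$

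For input-affine plants, (5) is the dual operator of [1], applied to $u$.

A *motion from rest* is a trajectory of $\Sigma$ with $x=0$ and $u=0$ up to some time. It is *small* if $\|u\|_\infty$ is small. We say that $\mathfrak c_{\rm d}(G)=0$ if $\mathfrak c_{\rm d}(G)$ vanishes along all sufficiently small motions from rest. This convention avoids any controllability assumption on $\Sigma$.

**Definition 1 (Non-Resonance).** The cascade (1) is *non-resonant* if every left eigenvector $\varphi$ of $F$ with eigenvalue $\lambda\in\mathrm i\mathbb R$ satisfies

$$
\varphi^{\sf T}G\,\mathcal V(\lambda)\ne\{0\}\ \text{ if }\lambda\ne0,\qquad
\varphi^{\sf T}G\hat\Sigma(0)\ne0\ \text{ if }\lambda=0. \tag{7}
$$

Its *order* $\kappa$ is the least $k\ge1$ for which $\mathcal V$ can be replaced by $\mathcal V_k$.

The order is finite because increasing subspaces of $\mathbb C^p$ stabilize. Condition (2) is non-resonance of order one.

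### B. System-Theoretic Properties of the SSC Operators

The following is a nonlinear counterpart of [1, Theorem 1].

**Theorem 1 (SSC Operators and Right-Invertibility).** *Assume (A1)–(A2), and let $F$ be diagonalizable with nonzero imaginary eigenvalues. The following statements are equivalent:*

- *(i) $\mathcal V(\lambda)=\mathbb C^p$ for all $\lambda\in\operatorname{eig}(F)$;*
- *(ii) there are no $\lambda\in\operatorname{eig}(F)$, nonzero $w\in\mathbb C^p$, and smooth scalar function $\mu$ such that $w^{\sf T}y=\frac{\mathrm d}{\mathrm dt}\mu(x)-\lambda\mu(x)$ along all small motions from rest;*
- *(iii) $\mathfrak c_{\rm d}$ is injective on $\mathbb C^{\nu\times p}$;*
- *(iv) for each $\mathrm i\omega\in\operatorname{eig}(F)$ with $\omega>0$ and each $\bar u>0$, the first Fourier coefficients of the steady-state outputs under $2\pi/\omega$-periodic inputs bounded by $\bar u$ cover a neighborhood of $0\in\mathbb C^p$.*

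By (ii), the only obstruction is a linear notch acting at the output of the plant. The proof uses the following link between the two operators.

**Lemma 1 (Primal–Dual Relation).** *Assume (A1)–(A2). Given $\lambda\in\mathrm i\mathbb R$ and $w\in\mathbb C^p$, let $\mu$ and $\gamma:=\mathfrak c_{\rm d}(w^{\sf T})$ be given by (5) with $(F,G)=(\lambda,w^{\sf T})$.*

- *(a) If $k\ge0$ and $w^{\sf T}\mathcal V_k(\lambda)=\{0\}$, then $|\gamma(x,u)|\le\beta\|u\|_\infty^{k+1}$ almost everywhere along small motions from rest.*
- *(b) We have $w^{\sf T}\mathcal V(\lambda)=\{0\}$ if and only if $\gamma$ vanishes along all small motions from rest.*

*Proof:* By the analytic implicit function theorem, each small $u\in L^\infty(\mathbb R)$ determines a unique small bounded solution $x_u$ of

$$x(t)=\int_{-\infty}^te^{A(t-\tau)}\big[a(x(\tau),u(\tau))-Ax(\tau)\big]\,\mathrm d\tau,$$

and $x_u$ is analytic in $u$. If $u$ vanishes in the far past, this is the motion from rest. In general, it is the pointwise limit of motions from rest as the starting time tends to $-\infty$. Expand

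$$c(x_u,u)=\sum_{l\ge1}\tfrac1{l!}Y_l[u,\dots,u],\qquad\gamma(x_u,u)=\sum_{l\ge1}\tfrac1{l!}\Gamma_l[u,\dots,u].$$

The symmetric multilinear operators $Y_l,\Gamma_l$ are built from finitely many pointwise products and causal convolutions with $e^{At}$. On exponentials, the expansion obeys the recursion (3), so

$$Y_l[v_1e^{s_1t},\dots,v_le^{s_lt}]=\mathcal H_l(s)[v_1,\dots,v_l]\,e^{(s_1+\dots+s_l)t}.\tag{8}$$

By (5), the identity

$$w^{\sf T}y=\tfrac{\mathrm d}{\mathrm dt}\mu(x)-\lambda\mu(x)+\gamma(x,u)\tag{9}$$

holds, and it holds degree by degree in $u$. For compactly supported $u$, all terms vanish in the far past and decay exponentially in the future. Therefore

$$\Phi_l(u):=\int_{\mathbb R}e^{-\lambda t}w^{\sf T}Y_l[u,\dots,u]\,\mathrm dt=\int_{\mathbb R}e^{-\lambda t}\Gamma_l[u,\dots,u]\,\mathrm dt.$$

Suppose $w^{\sf T}\mathcal V_k(\lambda)=\{0\}$ and $l\le k$. For $u\in C_c^\infty$, write $u(t)=\int\hat u(\omega)e^{\mathrm i\omega t}\mathrm d\omega$. By (8), Fubini's theorem and Fourier inversion,

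$$\Phi_l(u)=2\pi\int_{\mathrm i(\omega_1+\dots+\omega_l)=\lambda}w^{\sf T}\mathcal H_l(\mathrm i\omega)[\hat u(\omega_1),\dots,\hat u(\omega_l)]\,\mathrm d\omega_1\cdots\mathrm d\omega_{l-1}=0.$$

Mollification and dominated convergence extend this to all bounded, compactly supported $u$.

Now take an input that vanishes in the far past, and switch it off at time $T$. Since $\gamma(x,0)=0$, causality gives

$$\int_{-\infty}^Te^{-\lambda t}\Gamma_l[u,\dots,u]\,\mathrm dt=0\qquad\text{for every }T.$$

Hence $\Gamma_l[u,\dots,u]=0$ almost everywhere for $l\le k$. Taylor's theorem gives (a), and analyticity gives the forward implication of (b).

Conversely, if $\gamma$ vanishes along small motions from rest, then $\gamma(x_u,u)=0$ for all small $u$, so every $\Gamma_l$ is zero. Evaluating (9) on exponentials shows that $w^{\sf T}\mathcal H_l(s)$ vanishes when $s_1+\dots+s_l=\lambda$. ∎

*Proof of Theorem 1:* (i)⇔(iii): The left eigenvectors of $F$ span $\mathbb C^\nu$. By Lemma 1(b), $\mathfrak c_{\rm d}(G)=0$ exactly when $\varphi^{\sf T}G\mathcal V(\lambda)=\{0\}$ for every left eigenpair. Under (i), this forces $G=0$. If instead $w\ne0$ annihilates $\mathcal V(\lambda)$, take $G=fw^{\sf T}$, with $f$ a right eigenvector for $\lambda$.

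(ii)⇒(i): This follows by contraposition from Lemma 1(b) and (9).

(iv)⇒(ii): If (ii) fails, its identity passes to small periodic steady states. The first Fourier coefficient of $w^{\sf T}y$ is then zero, so (iv) fails.

The implication (i)⇒(iv) is proved at the end of the next subsection. ∎

### C. Parameterization via Harmonics and Moments

Under (A3), a real change of coordinates splits $\eta$ into a Hurwitz part $\eta_{\rm s}$, a real vector $\eta_0$, and $\eta_+=(\eta_1,\dots,\eta_J)\in\mathbb C^J$, with

$$\dot\eta_0=G_0y,\qquad\dot\eta_j=\mathrm i\omega_j\eta_j+G_jy,\qquad\omega_j>0.\tag{10}$$

Any of these parts may be absent, and the frequencies may be repeated or commensurate. We write $\dot\eta_+=F_+\eta_++G_+y$.

A *carrier scheme* assigns to each $j\in\{1,\dots,J\}$ an integer $k_j\ge1$, integers $n_{j1},\dots,n_{jk_j}$ with sum $1$, and vectors $v_{j1},\dots,v_{jk_j}\in\mathbb C^m$. Its *order* is $k=\max_jk_j$. It defines the generator $\dot z=Sz$ and the real input $h(z)$ by

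$$\dot z_{jl}=\mathrm in_{jl}\omega_jz_{jl},\qquad h(z)=2\operatorname{Re}\sum\nolimits_{j,l}v_{jl}z_{jl}.$$

The product $Z_j:=\prod_lz_{jl}$ then has frequency $\omega_j$. The scheme is *admissible* if

$$\sum\nolimits_{j,l}b_{jl}n_{jl}\omega_j\notin\{0,\omega_1,\dots,\omega_J\}\tag{11}$$

for every integer array $b$ with $\sum|b_{jl}|\le k$ that is nonconstant in $l$ for at least one $j$. Admissibility does not depend on the plant.

The *moment matrix* $\mathsf M\in\mathbb C^{J\times J}$ has entries

$$\mathsf M_{j'j}=G_{j'}\mathcal H_{k_j}(\mathrm in_{j1}\omega_j,\dots,\mathrm in_{jk_j}\omega_j)[v_{j1},\dots,v_{jk_j}]\quad\text{if }\omega_{j'}=\omega_j,$$

and $\mathsf M_{j'j}=0$ otherwise. It commutes with $F_+$.

Solve (3) in the variables $(z,\bar z)$, and keep the terms of $G_+\mathfrak c_{\rm p}(h)$ of degree at most $k$. A monomial in component $j$ is *resonant* if its frequency $\Omega$ equals $\omega_j$. Let $\mathcal R(z)$ collect the resonant terms. Let $\rho(z)$ collect the others, each divided by $\mathrm i(\Omega-\omega_j)$. This is the usual normal-form splitting:

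$$G_+\mathfrak c_{\rm p}(h)(z)=\mathcal R(z)+\partial\rho(z)Sz-F_+\rho(z)+O(|z|^{k+1}).\tag{12}$$

**Proposition 1 (Carrier Schemes).** *Assume (A1) and (A3).*

- *(a) If the cascade is non-resonant of order $\kappa$, there is an admissible scheme of order $k\le\kappa$ with $\mathsf M$ invertible.*
- *(b) For every admissible scheme, $\mathcal R(z)=\mathsf MZ+O(|z||Z|)$ near $z=0$.*

*Proof:* (a) For each frequency $\omega$, condition (7) says that $\operatorname{col}(G_j:\omega_j=\omega)$ maps $\mathcal V_\kappa(\mathrm i\omega)$ onto its target space. Choose moments whose images form a basis, and assign one to each such $j$. This gives $k_j$, $v_{jl}$ and *real* numbers $n_{jl}$ with $\det\mathsf M\ne0$.

Eliminate $n_{jk_j}$ using $\sum_ln_{jl}=1$. Then $\det\mathsf M$ is a nonzero rational function of the remaining variables, without real poles. The coefficient of $n_{jl}$ in (11) is $(b_{jl}-b_{jk_j})\omega_j$, so (11) excludes finitely many affine hyperplanes. Since a nonzero polynomial cannot vanish on the whole integer lattice, a suitable integer choice exists. If all $k_j=1$, there is nothing to choose.

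(b) For a resonant monomial, let $b_{jl}$ be the exponent of $z_{jl}$ minus that of $\bar z_{jl}$. By (11), $b_{jl}$ is constant in $l$ for every $j$. Also $b\ne0$, because the frequency is positive. The monomial is therefore divisible by some $Z_j$ or $\bar Z_j$.

The monomials $Z_j$ contribute $\mathsf MZ$ by (4). The monomials $\bar Z_j$ have negative frequency and are not resonant. Every remaining resonant monomial has an additional factor, and is $O(|z||Z|)$. ∎

*Proof of Theorem 1, (i)⇒(iv):* Apply Proposition 1 to $\dot\eta_+=\mathrm i\omega\eta_++y$ on $\mathbb C^p$. For $q\in\mathbb C^p$ with $|q|\le1$, take $z_{j1}(0)=\varepsilon^{k/k_j}q_j$ and $z_{jl}(0)=\varepsilon^{k/k_j}$ for $l>1$. The input $h(z(t))$ is $2\pi/\omega$-periodic and of size $O(\varepsilon)$. The first Fourier coefficient of the steady-state output is continuous in $q$ and equals

$$\mathcal R(z(0))+O(\varepsilon^{k+1})=\varepsilon^k\big(\mathsf Mq+O(\varepsilon)\big).$$

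For small $\varepsilon$, Brouwer's theorem shows that these values cover a neighborhood of zero. ∎

## III. Applications in Stabilization and Regulation

### A. Structurally Stable Stabilization of the Cascade $\Sigma\to\Sigma'$

Fix any compact neighborhood $\mathcal B$ of the origin in $\mathbb R^n\times\mathbb R^m$. A *perturbation* adds to $(a,c)$ smooth maps that vanish at the origin and are supported in $\mathcal B$. It may change all of $A,B,C,D$. A property holds *for all small perturbations* if, for some finite $N$, it holds whenever the perturbation has sufficiently small $C^N$ norm. The system $\Sigma'$ is not perturbed.

We consider finite-dimensional controllers

$$\dot\chi=f(\chi,x,\eta),\qquad u=g(\chi,x,\eta),\tag{13}$$

with $f,g$ continuous and zero at the origin.

**Theorem 2 (Exact Condition for Structurally Stable Stabilization).** *Assume (A1)–(A3). The following statements are equivalent:*

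- *(i) the cascade is non-resonant;*
- *(ii) there are a controller (13) and a neighborhood $\mathcal O$ of the origin such that, for all small perturbations, the origin is asymptotically stable and attracts $\mathcal O$;*
- *(iii) for every $\bar u>0$, there is a smooth controller (13), independent of $x$ and satisfying $|u|\le\bar u$, that makes the origin GAS for all small perturbations.*

*Moreover,*

- *(a) under (i), for every $\bar u>0$ a smooth static feedback $u=g(\eta)$ with $|g|\le\bar u$ makes the unperturbed cascade GAS;*
- *(b) the conditions (7) at $\lambda\ne0$ are necessary even for local asymptotic stabilization of the unperturbed cascade by (13).*

The implication (iii)⇒(ii) is immediate. We prove necessity now. The implication (i)⇒(iii) and statement (a) are proved in Section III-B.

*Proof of (b) and (ii)⇒(i):* Suppose (7) fails at a left eigenpair $(\lambda,\varphi)$, and put $w=G^{\sf T}\varphi$.

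Let $\lambda\ne0$. Start with $x=0$, $\chi=0$, and a small $\eta$ with $\varphi^{\sf T}\eta\ne0$. Stability keeps $u$ small, so the plant follows a small motion from rest. By Lemma 1(b) and (6), $|\varphi^{\sf T}\eta-\mu(x)|$ is a nonzero constant. The solution cannot converge to the origin, which proves (b).

Let $\lambda=0$, and assume (ii). We may take $\varphi$ real. If $w=0$, then $\varphi^{\sf T}\eta$ is constant, so assume $w\ne0$. We use Brockett's condition [21, Theorem 11.1]: a continuous vector field with an asymptotically stable equilibrium at the origin maps every neighborhood of the origin onto a neighborhood of the origin.

Thus, for a sequence $\tau\to0^+$, there are states $X_\tau=(\chi_\tau,x_\tau,\eta_\tau)\to0$ at which the unperturbed closed-loop vector field equals $(0,0,\tau Gw)$. Put $u_\tau=g(X_\tau)$. Since $a(x_\tau,u_\tau)=0$, we have $x_\tau=-A^{-1}Bu_\tau+O(|u_\tau|^2)$. Multiplying the $\eta$-equation by $\varphi^{\sf T}$ gives

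$$\tau|w|^2=w^{\sf T}c(x_\tau,u_\tau)=w^{\sf T}\hat\Sigma(0)u_\tau+O(|u_\tau|^2)=O(|u_\tau|^2).$$

In particular, $u_\tau\ne0$. Add to $c$ the term

$$-\tau\,w\,u_\tau^{\sf T}u/|u_\tau|^2,$$

multiplied by a fixed smooth cutoff that is supported in $\mathcal B$ and equals one near the origin. This perturbation is $O(|u_\tau|)$ in every $C^N$ norm, and it makes $X_\tau\neq0$ an equilibrium. For small $\tau$ we have $X_\tau\in\mathcal O$, contradicting (ii). ∎

### B. Low-Gain Stabilization with $\mathfrak c_{\rm p}$ (Nonlinear Tuning Regulators)

The controller generates harmonics of the oscillator states, and the plant mixes them back to the oscillator frequencies. A linear filter removes the other mixing products, which may be much larger than the useful one.

Fix an admissible scheme of order $k$, a matrix $K\in\mathbb C^{J\times J}$ commuting with $F_+$, and a real gain $K_0$ for the integrators. Let $\psi:[0,\infty)\to[0,1]$ be smooth, zero near $0$, and one on $[1,\infty)$. For $\delta\in(0,1]$ and $\theta\in\mathbb C^J\setminus\{0\}$, set

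$$
\varepsilon=\delta e^{-1/|\theta|},\qquad q=\frac{K\theta}{|\theta|},\qquad
z_{jl}(\theta)=\varepsilon^{k/k_j}\,\psi\!\Big(\frac{|q_j|}{\sqrt\delta}\Big)|q_j|^{1/k_j}\Big(\frac{q_j}{|q_j|}\Big)^{n_{jl}}, \tag{14}
$$

with $z_{jl}=0$ when $q_j=0$ or $\theta=0$. The cutoff and the flat exponential make $z(\cdot)$ smooth. Uniformly in $\theta$ and $\delta$,

$$
\begin{gathered}
\partial z(\theta)F_+\theta=Sz(\theta),\qquad z=O(\varepsilon),\\
\partial z=O(\sqrt\delta),\qquad Z=\varepsilon^k\big(q+O(\sqrt\delta)\big).
\end{gathered}\tag{15}
$$

The first relation follows from $z(e^{F_+t}\theta)=e^{St}z(\theta)$. For the third, $\varepsilon/|\theta|$ and $\varepsilon/|\theta|^2$ are $O(\delta)$, while the $q_j$-dependent factor has derivative $O(\delta^{-1/2})$. The last uses $\sum_ln_{jl}=1$.

Let $\mathcal W$ be the finite set of frequencies of monomials in $(z,\bar z)$ of degree at most $k$. Choose stable, strictly proper scalar filters with complex coefficients such that

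$$Q_j(\mathrm i\omega_j)=1,\qquad Q_j(\mathrm i\Omega)=0\quad\text{for }\Omega\in\mathcal W\setminus\{\omega_j\}.\tag{16}$$

For example, take a suitable multiple of $(s+1)^{-|\mathcal W|}\prod_{\Omega\ne\omega_j}(s-\mathrm i\Omega)$. Let $(A_j,B_j,C_j)$ realize $Q_j$, with $A_j$ Hurwitz. With $\sigma(\eta_0)=\eta_0/\sqrt{1+|\eta_0|^2}$, the controller is

$$
\dot\chi_j=A_j\chi_j+B_j\eta_j,\qquad\theta_j=C_j\chi_j,\qquad
u=\delta_0K_0\sigma(\eta_0)+h(z(\theta)). \tag{17}
$$

**Theorem 3 (Nonlinear Tuning Regulator).** *Assume (A3). Let $\Sigma$ be any plant satisfying (A1), not necessarily analytic, for which*

$$\mathsf MK\quad\text{and}\quad G_0\hat\Sigma(0)K_0\quad\text{are Hurwitz}.\tag{18}$$

*For each sufficiently small $\delta_0>0$ there is $\delta^\star>0$ such that, for each $\delta\in(0,\delta^\star]$, the controller (17) makes the origin GAS for all small perturbations of $\Sigma$, with $N=k+1$.*

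We first treat oscillators alone, with the ripple $\rho$ compensated exactly. From now on, $\pi$ denotes the Taylor polynomial of degree $k$ of the solution of (3).

**Lemma 2 (Composite Lyapunov Function).** *Let a smooth plant with $a(0,0)=0$, $c(0,0)=0$ and $A$ Hurwitz drive $\dot\eta_+=F_+\eta_++G_+y$, and let $\mathsf MK$ be Hurwitz. There are norms and constants $r_0,\alpha,L>0$ such that, for all small $\delta$, the relation*

$$\eta_+=\theta+\rho(z(\theta))\tag{19}$$

*is a global diffeomorphism, and the feedback $u=h(z(\theta))$ gives*

$$\mathrm D^+W\le-\alpha(\varepsilon^k+|\xi|)\qquad\text{whenever }|x|\le r_0,\tag{20}$$

*where $\xi:=x-\pi(z(\theta))$ and $W:=\|\theta\|+L\|\xi\|$. The constants and the threshold on $\delta$ are uniform over small $C^{k+1}$ perturbations, each taken with its own $\pi$ and $\rho$.*

*Proof:* By (15), $\theta\mapsto\rho(z(\theta))$ has Lipschitz constant $O(\sqrt\delta)$. Thus (19) is a smooth diffeomorphism fixing the origin.

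Put $\Delta=\dot\theta-F_+\theta$, so that $\dot z=Sz+\partial z\,\Delta$. Differentiating (19) and using (12), for $|\xi|\le1$,

$$
\begin{aligned}
(I+\partial\rho\,\partial z)\Delta&=G_+c(\pi+\xi,h)-\partial\rho\,Sz+F_+\rho\\
&=\mathcal R(z)+O(|\xi|+\varepsilon^{k+1}).
\end{aligned}
$$

Proposition 1(b), whose proof is local, and (15) give

$$\Delta=\varepsilon^k\mathsf MK\theta/|\theta|+O\big(\sqrt\delta\,\varepsilon^k+|\xi|\big),\tag{21}$$

where the terms containing $\varepsilon$ are zero at $\theta=0$. Since $\partial\pi\,Sz=a(\pi,h)+O(\varepsilon^{k+1})$, we also have

$$
\begin{aligned}
\dot\xi&=a(\pi+\xi,h)-\partial\pi\,Sz-\partial\pi\,\partial z\,\Delta\\
&=A\xi+O\big((|\xi|+\sqrt\delta)|\xi|+\sqrt\delta\,\varepsilon^k\big).
\end{aligned}\tag{22}
$$

Choose a quadratic Lyapunov norm for $A$. Choose one for $\mathsf MK$ that is block diagonal with respect to the eigenspaces of $F_+$, so that $e^{F_+t}$ is an isometry. For $|x|\le r_0$, with $r_0$ and $\delta$ small, (21) and (22) yield

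$$\mathrm D^+\|\theta\|\le-\alpha_1\varepsilon^k+\beta_1\|\xi\|,\qquad
\mathrm D^+\|\xi\|\le-\alpha_2\|\xi\|+\beta_2\sqrt\delta\,\varepsilon^k,$$

with positive constants independent of $\delta$. Take $L=2\beta_1/\alpha_2$ and require $L\beta_2\sqrt\delta\le\alpha_1/2$. This proves (20).

The estimates use only the two strict Lyapunov inequalities, bounds on derivatives of $(a,c)$ up to order $k+1$ near the origin, and bounds on the coefficients of $\pi,\rho,\mathcal R$. All persist under small $C^{k+1}$ perturbations. ∎

The function $W$ is positive definite and proper. Hence (20) gives Lyapunov stability, and convergence to the origin of every solution that eventually remains in $|x|\le r_0$.

*Proof of Theorem 3:* We absorb the integrators and then the filters into the plant.

*Step 1: Integrators.* Write $u=\delta_0K_0\sigma(\eta_0)+u'$ and $\xi_0=x+\delta_0A^{-1}BK_0\sigma(\eta_0)$. For small $x$ and $u'$, Taylor expansion gives

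$$
\begin{aligned}
\dot\eta_0&=\delta_0G_0\hat\Sigma(0)K_0\sigma+O\big(|\xi_0|+\delta_0^2|\sigma|+|u'|\big),\\
\dot\xi_0&=A\xi_0+O\big((|\xi_0|+\delta_0)|\xi_0|+\delta_0^2|\sigma|+|u'|\big).
\end{aligned}
$$

Take Lyapunov norms for the two Hurwitz matrices, and let $W_0=\|\eta_0\|+L_0\|\xi_0\|$ with $L_0$ large. Since $\sigma(\eta_0)$ is a positive multiple of $\eta_0$, there is $r_1>0$ such that, for small $\delta_0$,

$$\mathrm D^+W_0\le-\alpha\delta_0\min\{W_0,1\}+\beta|u'|\qquad\text{whenever }|x|\le r_1.\tag{23}$$

Let $\Sigma_0$ be the plant with state $(x,\eta_0)$, input $u'$ and output $y$. By (23), it is locally exponentially stable, so its linearization is Hurwitz.

For small $\delta_0$ and $u'$, assumption (A1) makes every solution exist globally and eventually satisfy $|x|\le r_1$. If $\|u'\|_\infty/\delta_0$ is small, (23) then gives

$$\limsup_{t\to\infty}|(x(t),\eta_0(t))|\le\beta\|u'\|_\infty/\delta_0.\tag{24}$$

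This bound is uniform over small perturbations. Indeed, (A1) is used for only one value of $r$, and its strict inequality has a uniform margin on the relevant part of the compact set $\mathcal B$.

The moment matrix of $\Sigma_0$ involves resolvents at the points $\mathrm i\omega_j\sum_{l\in E}n_{jl}$, with $E$ nonempty. These points are nonzero: the full sum gives $\mathrm i\omega_j$, and proper subsums are covered by (11). The resolvents therefore remain continuous at $\delta_0=0$, where $\eta_0$ does not affect $y$. The moment matrix of $\Sigma_0$ thus tends to $\mathsf M$. Fix $\delta_0$ small enough that its product with $K$ is Hurwitz.

*Step 2: Filters.* Change coordinates by

$$
\begin{bmatrix}\tilde\chi_j\\ \theta_j\end{bmatrix}
=\begin{bmatrix}A_j-\mathrm i\omega_jI&B_j\\ C_j&0\end{bmatrix}
\begin{bmatrix}\chi_j\\ \eta_j\end{bmatrix}.
$$

This Rosenbrock matrix is invertible because $Q_j(\mathrm i\omega_j)=1$. From (10) and (17),

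$$\dot{\tilde\chi}_j=A_j\tilde\chi_j+B_jG_jy,\qquad\dot\theta_j=\mathrm i\omega_j\theta_j+C_j\tilde\chi_j.$$

Thus $\theta$ is itself an oscillator state. It is driven by an augmented plant with state $(x,\eta_0,\tilde\chi)$, input $u'$, and Hurwitz linearization.

In the steady-state expansion of $C_j\tilde\chi_j$, a monomial of frequency $\Omega$ has $Q_j(\mathrm i\Omega)$ times its coefficient in $G_jy$. By (16), the augmented plant has the same resonant part $\mathcal R$ as $\Sigma_0$, and has $\rho\equiv0$. This holds for every perturbed plant as well, because (16) does not involve the plant.

*Step 3: Conclusion.* Since $\rho\equiv0$, the feedback of Lemma 2 for the augmented plant is exactly $u'=h(z(\theta))$, whatever the perturbation. It satisfies $u'=O(\delta)$.

By (24) and stability of the filters, $(x,\eta_0,\tilde\chi)$ is ultimately $O(\delta/\delta_0)$. For small $\delta$, it therefore eventually stays in the ball where (20) holds. This proves GAS, with a threshold on $\delta$ that is uniform over small perturbations. The remaining state $\eta_{\rm s}$ obeys a Hurwitz linear system driven by $y$, so including it preserves GAS. ∎

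*Proof of Theorem 2, (i)⇒(iii) and (a):* Choose a scheme by Proposition 1(a), and put $K=-\mathsf M^{-1}$. By (7), $G_0\hat\Sigma(0)$ has full row rank; let $-K_0$ be a right inverse. Theorem 3 gives (iii), since $u=O(\delta_0+\delta)$.

For (a), omit Step 2 and apply Lemma 2 directly to $\Sigma_0$. The variable $\theta$ is then the smooth function of $\eta_+$ defined by (19), and Step 3 is otherwise unchanged. ∎

**Remark 1 (Required Model Information).** The static law depends on non-resonant moments through $\rho$. The dynamic law (17) needs only gains satisfying (18), followed by tuning of $\delta_0$ and $\delta$, whose thresholds depend on the plant. If the $\omega_j$ are distinct, $\mathsf M$ is diagonal. It then suffices to know the phase of one nonzero moment per oscillator, with an error below $90^\circ$. □

**Remark 2 (Stabilization Literature Notes).** Step 1 is the classical low-gain integral argument; see [2], [9], [10], and [5], [6] for saturated designs.

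The use of nonlinear terms to act on a linearly uncontrollable critical mode goes back to Aeyels [11] and Abed and Fu [12]. Wang and Murray [13] give necessary and sufficient conditions for one simple critical mode under nondegeneracy assumptions; see also [14]. Those works allow systems more general than (1), but their conclusions are local and rest on low-order terms. Related ideas appear in the normal-form study of accessibility [22] and in time-varying stabilization of the Korteweg–de Vries equation [23].

Choosing frequencies so that only prescribed products resonate is borrowed from Volterra kernel measurement [16] and oscillatory control [17], [18]. To our knowledge, the exact condition (7), its global consequences at arbitrary order, and structural stability across a transmission zero are new. □

### C. Transient Time and Harmonic Regulation

The order $\kappa$ determines the cost of low-gain control. Let $T(\delta,R)$ be the worst-case minimal time needed to reach $|\eta|\le1$ from $x=0$, $|\eta|\le R$, using inputs with $\|u\|_\infty\le\delta$. Norms are taken in the coordinates (10).

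**Theorem 4 (Optimal Transient Time).** *Assume (A1)–(A2), let $F$ be diagonalizable with nonzero imaginary eigenvalues, and let the cascade be non-resonant of order $\kappa$. There are $\alpha,\beta>0$ such that*

$$\alpha R\delta^{-\kappa}\le T(\delta,R)\le\beta R\delta^{-\kappa}$$

*for all $R\ge2$ and all sufficiently small $\delta$. The upper bound is achieved by the static feedback of Lemma 2.*

*Proof:* Use that feedback with $k\le\kappa$, rescaling its parameter by a constant so that $|u|\le\delta$. Starting from $x=0$, we have $x=O(\delta)$ for all time, so (20) applies. While $|\eta|\ge1$, (19) gives $|\theta|\ge1/2$, and hence $\mathrm D^+W\le-\alpha\delta^\kappa$. Since $W(0)=O(R)$, the upper bound follows.

By minimality of $\kappa$, some unit left eigenvector $\varphi$ of $F_+$ annihilates $G_+\mathcal V_{\kappa-1}(\lambda)$. Start at $\eta=R\bar\varphi$. By Lemma 1(a) and (6), the quantity $|\varphi^{\sf T}\eta-\mu(x)|$ changes at rate $O(\delta^\kappa)$. It must fall from $R$ to at most $1+O(\delta)\le3/2$, which gives the lower bound. ∎

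We next consider harmonic regulation in the sense of [8], [24], without assuming (2).

**Corollary 1 (Harmonic Regulation).** *Apply the controller of Theorem 3 to $\Sigma$ or to a small perturbation of it, and add measurable disturbances to $\dot x$ and $y$. For each compact set of initial states and all sufficiently small bounds on the disturbances, solutions are bounded and*

$$\lim_{T\to\infty}\frac1T\int_0^Te^{-\lambda t}\varphi^{\sf T}Gy(t)\,\mathrm dt=0$$

*for every left eigenpair with $\lambda\in\mathrm i\mathbb R$. If the vectors $G^{\sf T}\varphi$ span $\mathbb C^p$ at $\lambda$, as in a $p$-copy internal model, the entire harmonic of $y$ at $\lambda$ vanishes.*

*Proof:* The undisturbed closed loop is smooth and GAS, so it has a smooth, proper, strict Lyapunov function. A sublevel set containing the initial states remains forward invariant under small disturbances. The integrand is the derivative of the bounded function $e^{-\lambda t}\varphi^{\sf T}\eta$. ∎

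The corollary does not assert that $y\to0$. Under persistent disturbances, the carrier frequencies generally remain in the output.

### D. Example: Two Plants with the Same Linearization

Let $P(s)=(s^2+1)/(s+1)^3$, fix an integer $\ell\ge2$, and take $\dot\eta=\mathrm i\eta+y$ with $\eta\in\mathbb C$. Compare

$$\Sigma_{\rm I}:\ y=Pu+(Pu)^\ell,\qquad\Sigma_{\rm II}:\ y=P(u+u^\ell),$$

using a minimal realization of $P$. Both plants satisfy (A1)–(A2), have linearization $P$, and violate (2). Their only nonlinear moments are

$$\mathcal H_\ell^{\rm I}=\ell!\,P(s_1)\cdots P(s_\ell),\qquad\mathcal H_\ell^{\rm II}=\ell!\,P(s_1+\dots+s_\ell).$$

For $\Sigma_{\rm II}$, we have $\mathcal V(\mathrm i)=\{0\}$, so no controller (13) stabilizes the cascade. For $\Sigma_{\rm I}$, the cascade is non-resonant of order $\ell$, and structurally stable global stabilization is possible.

When $\ell=2$, the scheme $(n_{11},n_{12})=(3,-2)$ with $v_{11}=v_{12}=1$ is admissible. Its moment $\mathsf M=48/(7+\mathrm i)^3$ has positive real part, so we may take $K=-1$. The controller is

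$$u=2\delta e^{-1/|\theta|}\big(\cos(2\arg\theta)-\cos(3\arg\theta)\big),\qquad\theta=Q(s)\eta,$$

where $Q(\mathrm i)=1$ and $Q(\mathrm i\Omega)=0$ for the other integers $|\Omega|\le6$. By Theorem 3, this same formula, with $\delta$ small enough, works for every single-input single-output plant satisfying (A1) and $\operatorname{Re}\mathcal H_2(3\mathrm i,-2\mathrm i)>0$. No condition on $\hat\Sigma(\mathrm i)$ is needed.

## IV. Conclusions

For a stable analytic plant driving a Lyapunov stable linear system, condition (7) exactly characterizes structurally stable stabilization by continuous time-invariant feedback. Integrators must be reached through the linearization, whereas oscillators may be reached through moments of any degree. The same moments determine the properties of the SSC operators and yield a global tuning regulator.

We have not treated unstable $F$, nontrivial Jordan blocks on the imaginary axis, or the estimation counterpart of the theory in [1]. For plants that are smooth but not analytic, we proved sufficiency of (7) and its necessity at zero frequency only. The design assumes exact knowledge of $F$, and the oscillator states do not converge exponentially. When (2) fails, no smooth time-invariant controller can give exponential stability.
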